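# SHARP BOUNDS ON THE BULK EDGE OF THE IMAGE COVARIANCE MATRIX UNDER ARBITRARY ROW DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The image covariance matrix of two-dimensional principal component analysis (*2D*-PCA) is an average of $h$ dependent sample covariance matrices, one for each image row. Its bulk edge separates principal components from noise, and has been computed for particular dependence models. We ask how low the edge can be when only the distribution of each row is given. We first prove a sharp closed-form lower bound in terms of the population covariance, assuming only bounded fourth moments. For Gaussian rows we then find the exact minimum over all joint distributions whenever $h$ is the order of a Hadamard matrix. The minimum is attained by images whose rows are sign-flipped copies of one another. Independent rows are optimal if and only if the limiting population spectrum is a single point. Otherwise dependence can lower the edge, by a factor of at most $2-1/h$, and this constant is best possible. For two rows a jointly Gaussian image is optimal, whereas for four rows nonlinear dependence can beat every jointly Gaussian model.

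*Key words and phrases:* Bulk edge, Fréchet bounds, Image covariance matrix, Random matrix theory, *2D*-PCA.

## 1. Introduction

The rows of an image are dependent, and their joint distribution is much harder to model than that of a single row. For i.i.d. mean-zero images $\mathbf W_1,\dots,\mathbf W_n\in\mathbb R^{h\times p}$, *2D*-PCA diagonalizes

$$\mathbf G=\frac1{nh}\sum_{i=1}^n\mathbf W_i^\top\mathbf W_i=\frac1h\sum_{j=1}^h\mathbf S_j, \tag{1.1}$$

where $\mathbf S_j$ is the sample covariance matrix of the $j$th rows. Liu, Yang and Jiang (2026) studied $\mathbf G$ for fixed $h$ and $p/n\to c$. They allowed rows that are identically distributed but dependent, represented the dependence by a shared component, and counted the spikes that leave the bulk. Their setting raises an extremal question. *Among all images with prescribed row distributions, which dependence gives the lowest bulk edge?* Independence is the natural guess, and it is correct among Gaussian shared-component models. We show that it is wrong for every non-white population spectrum.

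Earlier work determines the spectrum once a model is fixed. Silverstein and Choi (1995) described the support for independent observations, and Ding and Yang (2021) treated spiked separable models. Bai and Zhou (2008) and Chafaï and Tikhomirov (2018) allowed dependent coordinates under concentration conditions. Recent extensions cover separable mixtures (Deitmar, 2026) and nonlinearly correlated entries (Banna, Dabo and Merlevède, 2026). For a given Gaussian model, the edge can be obtained from the formula of Lehner (1999) and the inequalities of Bandeira, Boedihardjo and van Handel (2023) and Bandeira et al. (2024). These results do not optimize over joint distributions. Moreover, an arbitrary coupling of Gaussian rows need not be jointly Gaussian, and its bilinear forms need not concentrate.

Optimization over couplings is classical for scalar sums (Hammersley and Morton, 1956; Rüschendorf, 1982; Wang and Wang, 2011). To our knowledge it has not been carried out for the spectral edge. Our contributions are as follows.

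1. We prove a sharp lower bound on the edge in terms of the population spectrum. It is an analogue for covariance matrices of the Alon–Boppana bound for graphs (Nilli, 1991), and appears to be new even for vector data.
2. We give a variational lower bound for prescribed row distributions, and show that it is the exact minimum for Gaussian rows and Hadamard orders $h$.
3. We determine when independence is optimal, and the largest factor by which it can be beaten.

Section 2 states the edge bounds, and Section 3 compares them with independent rows. Section 4 gives a consequence for spikes, and Section 5 concludes. The proofs are in the Supplementary Materials below.

## 2. Bulk Phase: Edge Bounds under Arbitrary Dependence

### 2.1 Model Formulation

Throughout, $h$ is fixed, $N=nh$ and $p/n\to c\in(0,\infty)$. The law of $\mathbf W_1$ may depend on $n$. Its rows are $\boldsymbol w_1,\dots,\boldsymbol w_h$, and $\mathbf\Sigma=\mathbb E\mathbf G$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $C$ for constants independent of $n$.

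**Assumption 1.** We have $C^{-1}\mathbf I\preceq\mathbf\Sigma\preceq C\mathbf I$, and the empirical spectral distribution (ESD) of $\mathbf\Sigma$ converges weakly to $H$. Moreover, $\mathbb E(\boldsymbol w_j\boldsymbol v)^4\le C\|\boldsymbol v\|^4$ for all $j$ and all $\boldsymbol v\in\mathbb R^p$.

**Assumption 2.** For each $j$, $\sup_{\|\mathbf K\|\le1}\mathbb E|\boldsymbol w_j\mathbf K\boldsymbol w_j^\top-\mathbb E\boldsymbol w_j\mathbf K\boldsymbol w_j^\top|=o(p)$.

These assumptions concern only the marginal laws of the rows. Their moment and concentration conditions hold when each row is a bounded linear transform of i.i.d. standardized variables with bounded fourth moments. Different rows may have different covariances. The next assumption restricts the dependence, and is used only where stated.

**Assumption 3.** Assumption 2 also holds for the forms $\boldsymbol w_j\mathbf K\boldsymbol w_l^\top$ with $j\ne l$.

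This holds for jointly Gaussian images and for the shared-component model of Liu, Yang and Jiang (2026), because these forms then have variance $O(p)$.

The ESD $F^{\mathbf G}$ need not converge, so we define the *bulk edge* by

$$\lambda_+=\sup\big\{\lambda:\ \liminf_n\mathbb EF^{\mathbf G}((\lambda,\infty))>0\big\}.$$

If a limiting spectral distribution exists, $\lambda_+$ is the right endpoint of its support. Replacing one image changes an eigenvalue count by at most $h$. Hence, by McDiarmid's inequality, a positive proportion of the eigenvalues exceeds any $\lambda<\lambda_+$ with probability tending to one.

Centering the images subtracts from $\mathbf G$ a nonnegative matrix of rank at most $h$. Theorems 1–4 therefore also hold for the centered matrix.

Let $d:[0,1)\to(0,\infty)$ be the nonincreasing right-continuous quantile function of $H$, and let $d_+=d(0)$. By a *coupling* we mean a sequence of image laws in which every row is $\mathcal N(\mathbf 0,\mathbf\Sigma)$, where $\mathbf\Sigma$ is given, satisfies Assumption 1, and has $\|\mathbf\Sigma\|\to d_+$.

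### 2.2 A bound from the covariance alone

Define

$$\mathcal E_*=\inf\Big\{\lambda>d_+:\ \frac ch\int\frac{s}{(\sqrt\lambda-\sqrt s)^2}\,\mathrm dH(s)\le1\Big\}. \tag{2.1}$$

**Theorem 1** (Universal bound). *Under Assumption 1, $\lambda_+\ge\mathcal E_*$. Conversely, let $\mathbf\Sigma$ be as in Assumption 1 with $\|\mathbf\Sigma\|\to d_+$, and let $\lambda>\mathcal E_*$. Then some image law with this $\mathbf\Sigma$ satisfies Assumption 1 and has $\|\mathbf G\|\le\lambda+o_P(1)$.*

For $H=\delta_1$ we obtain $\mathcal E_*=(1+\sqrt{c/h})^2$, the Marčenko–Pastur edge. For $h=1$, the theorem gives the infimum of the edge of an ordinary sample covariance matrix over all populations with a given covariance and bounded kurtosis.

### 2.3 The minimal edge for given row distributions

Put $y(t)=1/(1-t)$ for $0\le t<1$. A *band scheme* consists of

- random cuts $0=\theta_0\le\dots\le\theta_h=1$, which define the bands $I_j=[\theta_{j-1},\theta_j)$;
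- a deterministic measurable function $a$ on $[0,1)$, bounded away from zero and infinity.

We require the *loads* $|I_j|_a=\int_{I_j}a$ to be bounded by a constant smaller than one. Let $I(x)$ be the band containing $x$. The *value* of the scheme is

$$\operatorname*{ess\,sup}_{0\le x<1}\ d(x)\Big\{\frac c{a(x)}+\mathbb E\,y\big(|I(x)|_a\big)\Big\}. \tag{2.2}$$

Let $\mathcal E_h$ be the infimum of the value over all schemes, and let $\mathcal E_h^{\rm det}$ be the infimum over schemes with deterministic cuts. Section S4 shows that

$$\mathcal E_h^{\rm det}=\inf_{\theta}\max_{j\le h}e(I_j),\qquad e(I)=\inf_{\omega>\sup_Id}\ \omega\Big\{1+c\int_I\frac{d(x)}{\omega-d(x)}\,\mathrm dx\Big\}, \tag{2.3}$$

where $e(\emptyset)=0$. In particular, $\mathcal E_1=e([0,1))$ is the classical edge of a single $\mathbf S_j$ (Silverstein and Choi, 1995).

**Theorem 2** (Extremal couplings).

*(i) Under Assumptions 1–2, $\lambda_+\ge\mathcal E_h$. Under Assumptions 1–3, $\lambda_+\ge\mathcal E_h^{\rm det}$.*

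*(ii) Suppose that a Hadamard matrix of order $h$ exists. Then some coupling has $\|\mathbf G\|\to\mathcal E_h$ in probability, and some jointly Gaussian coupling has $\|\mathbf G\|\to\mathcal E_h^{\rm det}$ in probability.*

*(iii) Every coupling has $\|\mathbf G\|\le\mathcal E_1+o_P(1)$, and identical rows attain this bound.*

Hadamard matrices exist for all powers of two and all multiples of four below 668.

The construction in (ii) draws one Gaussian row, splits its coordinates in the eigenbasis of $\mathbf\Sigma$ into $h$ bands, and produces the other rows by flipping the signs of whole bands. This uses the familiar representation of a pinching as an average of conjugations (Bhatia, 2000). The main content of the theorem is that no other dependence does better.

**Theorem 3** (Explicit cases). *For every $h$, $\mathcal E_*\le\mathcal E_h\le\mathcal E_h^{\rm det}$. For two rows,*

$$\mathcal E_2=\mathcal E_2^{\rm det}=\inf_{0\le\theta\le1}\max\big\{e([0,\theta)),\,e([\theta,1))\big\}.$$

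*If $h\to\infty$ with $H$ and $c/h$ fixed, then $\mathcal E_h^{\rm det}\to\mathcal E_*$.*

Random cuts cannot be dropped in general.

**Example 1.** Let $h=4$ and $cH=m_1\delta_{25}+m_2\delta_1$, where $m_1=1+1/1700$ and $m_2\approx234.748$ is defined in Section S6. Then $\mathcal E_4\le100<\mathcal E_4^{\rm det}$. Thus some image with Gaussian rows has a lower edge than every jointly Gaussian image with the same row distributions.

## 3. Comparison with Independent Rows

For independent $\mathcal N(\mathbf 0,\mathbf\Sigma)$ rows, the edge is (Silverstein and Choi, 1995)

$$\mathcal E_{\rm ind}=\inf_{\omega>d_+}\omega\Big\{1+\frac ch\int\frac{s}{\omega-s}\,\mathrm dH(s)\Big\}. \tag{3.1}$$

**Theorem 4** (Optimality of independence). *Let $h\ge2$.*

*(i) We have*

$$\frac{\mathcal E_{\rm ind}}{2-1/h}\le\mathcal E_h\le\mathcal E_{\rm ind},$$

*and for no $h$ can the constant $2-1/h$ be reduced.*

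*(ii) If $H$ is a point mass, then $\lambda_+\ge\mathcal E_{\rm ind}$ under Assumption 1. Otherwise there are $\delta>0$ and a jointly Gaussian coupling with $\|\mathbf G\|\le\mathcal E_{\rm ind}-\delta+o_P(1)$.*

Part (ii) does not need a Hadamard matrix of order $h$.

**Example 2.** Let $cH=\epsilon\delta_1+(h-1)\epsilon^{-1}\delta_\epsilon$ with $0<\epsilon<1$. Give the first atom one band, and divide the second equally among the other bands. Every band has $e(I)=(1+\sqrt\epsilon)^2$, and this number gives equality in the constraint of (2.1). Hence $\mathcal E_*=\mathcal E_h=(1+\sqrt\epsilon)^2$. On the other hand, (3.1) gives $\mathcal E_{\rm ind}\ge1+(h-1)/h$.

**Remark 1.** Separable dependence cannot produce this effect. Suppose that the image is Gaussian with covariance $\mathbf R\otimes\mathbf\Sigma$, where the correlation matrix $\mathbf R$ has eigenvalues $b_j$. Then $\mathbf G$ has the law of $h^{-1}\sum_jb_j\mathbf S_j$ with independent $\mathbf S_j$. Average over permutations of the $b_j$ and use the convexity of $\mathbf A\mapsto\operatorname{tr}(\mathbf A-\lambda)_+$. This shows that $\mathbb E\operatorname{tr}(\mathbf G-\lambda)_+$ is smallest at $\mathbf R=\mathbf I$. Since $\mathbb E\|\mathbf G\|^2$ is bounded, $\lambda_+\ge\mathcal E_{\rm ind}$.

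## 4. Spiked Phase: Components That Separate under Every Dependence

Now let every row be $\mathcal N(\mathbf 0,\operatorname{diag}(\sigma_1,\dots,\sigma_M)\oplus\mathbf\Sigma_0)$. The spikes $\sigma_1\ge\dots\ge\sigma_M$ are fixed, and $\mathbf\Sigma_0$ is as in the definition of a coupling. Put $K_0=\#\{m:\sigma_m>\mathcal E_1\}$.

**Proposition 1.** *Let $h\ge2$. For every joint law of the rows, $\lambda_m(\mathbf G)\ge\sigma_m-o_P(1)$ for $m\le M$, and $\lambda_{M+1}(\mathbf G)\le\mathcal E_1+o_P(1)$. Thus at least $K_0$ eigenvalues separate above the bulk. For some jointly Gaussian law, exactly $K_0$ do.*

Consider a rule that retains the eigenvalues above a fixed cutoff. By Theorem 2, a cutoff below $\mathcal E_h$ retains a positive proportion of all $p$ components, whatever the dependence. By Proposition 1, a cutoff above $\mathcal E_1$ asymptotically retains at most $M$.

## 5. Conclusion

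For Gaussian rows and Hadamard orders $h$, the smallest and largest possible bulk edges are $\mathcal E_h$ and $\mathcal E_1$. Unless the limiting population spectrum is a single point, rows that copy one another up to signs can give a lower edge than independent rows.

For other values of $h$, and for non-Gaussian rows satisfying Assumptions 1–2, we have proved that $\mathcal E_h$ is a lower bound but not that it is attained. Images whose height grows with $p$ are not covered.

## Supplementary Materials

### S1. A deterministic equivalent beyond the edge

In Sections S1–S3, fix $\lambda_+<\lambda'<\lambda$, and put $\tau=\lambda'/\lambda$ and $\ell=\lambda/d$. The function $\ell$ is nondecreasing. We work along a subsequence on which $\epsilon_n=\mathbb EF^{\mathbf G}((\lambda',\infty))\to0$, and pass to further subsequences freely.

Let $f(x)=1/(\lambda-x\wedge\lambda')$, $\mathbf X_i=\mathbf W_i/\sqrt N$ and $\mathbf X=\mathbf X_1$. Define

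$$\bar{\mathbf Q}=\mathbb Ef(\mathbf G),\qquad\mathbf T=\mathbf X\bar{\mathbf Q}\mathbf X^\top,\qquad\mathbf B=n\,\mathbb E\{\mathbf X^\top y(\mathbf T\wedge\tau)\mathbf X\}.$$

Then $\lambda^{-1}\mathbf I\preceq\bar{\mathbf Q}\preceq(\lambda-\lambda')^{-1}\mathbf I$. The next lemma uses the standard leave-one-out method, but allows $\mathbf T$ to remain random.

**Lemma S1.** *Under Assumption 1, $(\|\mathbf T\|-\tau)_+\to0$ in probability, and*

$$\|\lambda\mathbf I-\bar{\mathbf Q}^{-1}-\mathbf B\|_1=o(p). \tag{S.1}$$

*Proof.* Choose $\eta\to0$ so slowly that $\epsilon_n/\eta^2\to0$ and $n\eta^6\to\infty$. Put $z=\lambda+i\eta$ and $\mathbf Q=(z-\mathbf G)^{-1}$. Splitting the eigenvalues at $\lambda'$ gives

$$\mathbb E\|\mathbf Q-f(\mathbf G)\|_F^2\le Cp(\eta^2+\epsilon_n\eta^{-2})=o(p). \tag{S.2}$$

Let $\widetilde{\mathbf G}=(\mathbf X_i\mathbf X_k^\top)_{i,k\le n}$, which has the same nonzero eigenvalues as $\mathbf G$. Let $\widehat{\mathbf Y}$ and $\mathbf Y$ be the first $h\times h$ diagonal blocks of $z(z-\widetilde{\mathbf G})^{-1}$ and $\lambda f(\widetilde{\mathbf G})$. The same splitting, together with exchangeability, gives $\mathbb E\|\widehat{\mathbf Y}-\mathbf Y\|_F^2\to0$. Also $\|\widehat{\mathbf Y}\|\le|z|/\eta$ and $\mathbf I\preceq\mathbf Y\preceq y(\tau)\mathbf I$.

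Let subscripts on $\mathbf Q$ indicate omitted images. The Woodbury identity gives

$$\widehat{\mathbf Y}=(\mathbf I-\mathbf X\mathbf Q_1\mathbf X^\top)^{-1},\qquad\mathbf Q-\mathbf Q_1=\mathbf Q_1\mathbf X^\top\widehat{\mathbf Y}\mathbf X\mathbf Q_1,\qquad\mathbf X\mathbf Q=\widehat{\mathbf Y}\mathbf X\mathbf Q_1. \tag{S.3}$$

By Assumption 1 and Minkowski's inequality, every deterministic complex matrix $\mathbf A$ satisfies

$$\mathbb E\|\mathbf X\mathbf A\|_F^4\le Cn^{-2}\|\mathbf A\|_F^4. \tag{S.4}$$

For unit vectors $\boldsymbol u,\boldsymbol v$, apply the Efron–Stein inequality and the analogue of (S.3) for $\mathbf Q_1-\mathbf Q_{1i}$:

$$\operatorname{Var}(\boldsymbol u^\top\mathbf Q_1\boldsymbol v)\le\frac{|z|^2}{\eta^2}\sum_{i\ge2}\mathbb E\|\mathbf X_i\mathbf Q_{1i}\boldsymbol u\|^2\|\mathbf X_i\mathbf Q_{1i}\boldsymbol v\|^2\le\frac C{n\eta^6}.$$

We deduce that

$$\sup_{\|\mathbf K\|\le1}\mathbb E\|\mathbf X(\mathbf Q_1-\bar{\mathbf Q})\mathbf K\mathbf X^\top\|_F^2\to0. \tag{S.5}$$

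For the part $\mathbf Q_1-\mathbb E\mathbf Q_1$, condition on $\mathbf X$ and use the variance bound with $\mathbb E\|\mathbf X\|_F^4\le C$. The remaining part $\mathbb E\mathbf Q_1-\bar{\mathbf Q}$ has Frobenius norm $o(\sqrt p)$, by (S.2) and $\|\mathbf Q-\mathbf Q_1\|_F\le2\sqrt h/\eta$. Its contribution vanishes by (S.4) and the Cauchy–Schwarz inequality.

Taking $\mathbf K=\mathbf I$ in (S.5) and using (S.3), we get $(\mathbf I-\mathbf T)\mathbf Y=\mathbf I+o_P(1)$. Thus $\mathbf T=\mathbf I-\mathbf Y^{-1}+o_P(1)$, which proves the first claim. It also shows that the bounded matrix $\mathbf Y-y(\mathbf T\wedge\tau)$ tends to zero in probability. Hence $\widehat{\mathbf Y}-y(\mathbf T\wedge\tau)\to0$ in $L^2$.

Finally, $z\mathbf Q-\mathbf I=\mathbf G\mathbf Q$. Therefore, uniformly in $\|\mathbf K\|\le1$,

$$\mathbb E\operatorname{tr}(z\mathbf Q-\mathbf I)\mathbf K=n\,\mathbb E\operatorname{tr}\widehat{\mathbf Y}\mathbf X\mathbf Q_1\mathbf K\mathbf X^\top=\operatorname{tr}\mathbf B\bar{\mathbf Q}\mathbf K+o(p).$$

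By (S.2), the left side is $\operatorname{tr}(\lambda\bar{\mathbf Q}-\mathbf I)\mathbf K+o(p)$. So $\|(\lambda\mathbf I-\mathbf B)\bar{\mathbf Q}-\mathbf I\|_1=o(p)$, and multiplying by $\bar{\mathbf Q}^{-1}$ gives (S.1). ∎

### S2. Reduction to a scalar inequality

The increasingly ordered eigenvalues $t^{(n)}$ of $\mathbf T$ are bounded in $L^2$. We may assume that they converge in law to $t=(t_1\le\dots\le t_h)\in[0,\tau]^h$. Put

$$\bar t=\mathbb E\sum_jt_j=\lim n^{-1}\operatorname{tr}\bar{\mathbf Q}\mathbf\Sigma.$$

Let $s_j=t_1+\dots+t_j$, and let $y_t(v)=y(t_j)$ for $v\in[s_{j-1},s_j)$. Under Assumption 2, $s_h=\bar t$ almost surely. Under Assumptions 2–3, $\mathbf T-\mathbb E\mathbf T\to0$ in probability, so $t$ is deterministic.

We use three nondecreasing profiles $\bar y$ on $[0,\bar t)$.

* **(P1)** Under Assumption 1, $\bar y$ is the function that maps Lebesgue measure to $\mathbb E\sum_jt_j\delta_{y(t_j)}$.
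* **(P2)** Under Assumptions 1–2, $\bar y=\mathbb Ey_t$.
* **(P3)** Under Assumptions 1–2 with $h=2$, $\bar y=y_{\mathbb Et}$.

**Lemma S2.** *Let $\mathbf 0\preceq\mathbf K\preceq\bar{\mathbf Q}$ be deterministic, with $n^{-1}\operatorname{tr}\mathbf K\mathbf\Sigma\to v$. In each of the three cases,*

$$\liminf n^{-1}\operatorname{tr}\mathbf K\mathbf B\ge\int_0^v\bar y.$$

*Proof.* Let $k_j$ be the diagonal entries of $\mathbf X\mathbf K\mathbf X^\top$ in an eigenbasis of $\mathbf T$, and put $y_j=y(t_j^{(n)}\wedge\tau)$. Then

$$0\le k_j\le t_j^{(n)},\qquad\mathbb E\sum_jk_j\to v,\qquad n^{-1}\operatorname{tr}\mathbf K\mathbf B=\mathbb E\sum_jy_jk_j.$$

For every $b\in[1,y(\tau)]$,

$$\sum_jy_jk_j\ge b\sum_jk_j-\sum_jt_j^{(n)}(b-y_j)_+. \tag{S.6}$$

The last sum is bounded and continuous in $(b,t^{(n)})$. We also use the following identity, valid for nondecreasing $g:[0,\bar t)\to[1,y(\tau)]$:

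$$\max_{1\le b\le y(\tau)}\Big\{bv-\int_0^{\bar t}(b-g)_+\Big\}=\int_0^vg. \tag{S.7}$$

For (P1), take expectations in (S.6), let $n\to\infty$, and then maximize over $b$.

For (P2), Assumption 2 gives $\sum_jk_j\to v$ in $L^1$. Maximize over $b$ in (S.6) before taking expectations. By (S.7), the resulting lower bound converges to $\mathbb E\int_0^vy_t$.

For (P3), regard $\int_0^vy_t$ as a function of $t_1\in[(\bar t-\tau)_+,\bar t/2]$. It equals

$$t_1y(t_1)+(v-t_1)y(\bar t-t_1)\quad\text{if }t_1\le v,\qquad\qquad v\,y(t_1)\quad\text{if }t_1\ge v.$$

Both pieces are convex. Indeed, $t_1y(t_1)=y(t_1)-1$, and a product of nonnegative nonincreasing convex functions is convex. If $v$ is interior to the range of $t_1$, the derivative jumps there by $y(\bar t-v)-y(v)\ge0$. So the function is convex, and (P3) follows from (P2) by Jensen's inequality. ∎

The matrices $\bar{\mathbf Q}$ and $\mathbf B$ need not commute with $\mathbf\Sigma$. The next lemma deals with this by taking Schur complements along the eigenvectors of $\mathbf\Sigma$.

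**Lemma S3.** *In each of the three cases there is a nondecreasing Lipschitz map $\xi$ of $[0,\bar t]$ onto $[0,1]$ such that*

$$c\,\xi'(v)\le\ell(\xi(v))-\bar y(v)\quad\text{for almost every }v\text{ with }\xi'(v)>0. \tag{S.8}$$

*Proof.* Choose coordinates in which $\mathbf\Sigma=\operatorname{diag}(d_1\ge\dots\ge d_p)$, and put $\mathbf M=\bar{\mathbf Q}^{-1}$. Let $\mathbf K_k$ be the inverse of the leading $k\times k$ block of $\mathbf M$, padded with zeros.

The form $\boldsymbol u^\top\mathbf K_k\boldsymbol u$ is the maximum of $2\boldsymbol u^\top\boldsymbol v-\boldsymbol v^\top\mathbf M\boldsymbol v$ over $\boldsymbol v$ supported on the first $k$ coordinates. Hence

$$\mathbf 0=\mathbf K_0\preceq\dots\preceq\mathbf K_p=\bar{\mathbf Q},\qquad\operatorname{tr}\mathbf K_k\mathbf M=k.$$

The increment $\mathbf\Delta_k=\mathbf K_k-\mathbf K_{k-1}$ is nonnegative, is supported on the first $k$ coordinates, and satisfies $\operatorname{tr}\mathbf\Delta_k\mathbf M=1$. Therefore

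$$C^{-1}\le\operatorname{tr}\mathbf\Delta_k\mathbf\Sigma\le C,\qquad\operatorname{tr}\mathbf\Delta_k\le d_k^{-1}\operatorname{tr}\mathbf\Delta_k\mathbf\Sigma.$$

Let $u_n$ interpolate the values $u_n(k/p)=n^{-1}\operatorname{tr}\mathbf K_k\mathbf\Sigma$ linearly. Along a subsequence, $u_n$ converges uniformly to an increasing bi-Lipschitz bijection $u:[0,1]\to[0,\bar t]$, and $u_n'\to u'$ weak-$*$ in $L^\infty$. Testing (S.1) against $\mathbf K_k$ gives

$$\sum_{i\le k}\frac\lambda{d_i}\Big\{u_n\Big(\frac ip\Big)-u_n\Big(\frac{i-1}p\Big)\Big\}\ge\frac\lambda n\operatorname{tr}\mathbf K_k=\frac kn+\frac1n\operatorname{tr}\mathbf K_k\mathbf B+o(1).$$

The functions $x\mapsto\lambda/d_{\lceil px\rceil}$ converge to $\ell$ in $L^1$. Taking $k=\lfloor px\rfloor$ and applying Lemma S2, we obtain

$$\int_0^x\ell\,\mathrm du\ge cx+\int_0^{u(x)}\bar y,\qquad0\le x\le1. \tag{S.9}$$

Now set

$$\xi(v)=\min\Big\{1,\ \frac1c\int_0^v(\ell\circ u^{-1}-\bar y)_+\Big\}.$$

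By (S.9), $\xi\ge u^{-1}$, so $\xi(\bar t)=1$. At almost every $v$ with $\xi'(v)>0$, we have $c\xi'(v)=\ell(u^{-1}(v))-\bar y(v)$. Since $\ell$ is nondecreasing, (S.8) follows. ∎

### S3. Proofs of the lower bounds

*Lower bound in Theorem 1.* Use (P1), for which $\bar y>1$ almost everywhere. For $1<b<\ell$ we have $(\ell-b)(1-1/b)\le(\sqrt\ell-1)^2$. Changing variables by $x=\xi(v)$ and using (S.8),

$$c\int_0^1\frac{\mathrm dx}{(\sqrt{\ell(x)}-1)_+^2}\le\int_0^{\bar t}\frac{\mathrm dv}{1-1/\bar y(v)}=\mathbb E\,\#\{j:t_j>0\}\le h.$$

Finiteness of the left side forces $\lambda\ge d_+$, and (2.1) then gives $\lambda\ge\mathcal E_*$. Let $\lambda\downarrow\lambda_+$. ∎

*Proof of Theorem 2(i).* Use (P2). The Lipschitz map $\xi$ sends null sets, and also the set $\{\xi'=0\}$, to null sets. Hence almost every $x$ has a unique preimage $v(x)$, at which $\xi'>0$ and (S.8) holds. For $\epsilon>0$, define

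$$a(x)=\frac c{\ell(x)-\bar y(v(x))+\epsilon},\qquad\theta_j=\xi(s_j), \tag{S.10}$$

with $a=1$ on the exceptional null set. The function $a$ is bounded away from zero and infinity. By (S.8),

$$|I_j|_a=\int_{s_{j-1}}^{s_j}a(\xi(v))\,\xi'(v)\,\mathrm dv\le t_j\le\tau.$$

So (S.10) is a band scheme. Moreover, $x\in I_j$ exactly when $v(x)\in[s_{j-1},s_j)$. It follows that

$$\mathbb E\,y(|I(x)|_a)\le\mathbb E\,y_t(v(x))=\bar y(v(x)).$$

The value of the scheme is therefore at most $\lambda+\epsilon d_+$. Letting $\epsilon\downarrow0$ and $\lambda\downarrow\lambda_+$ gives $\lambda_+\ge\mathcal E_h$.

Under Assumption 3, $t$ is deterministic, and so are the cuts. This gives $\lambda_+\ge\mathcal E_h^{\rm det}$. ∎

The same argument with (P3), and with $\mathbb Et$ in place of $t$, shows that

$$\lambda_+\ge\mathcal E_2^{\rm det}\quad\text{under Assumptions 1–2 when }h=2. \tag{S.11}$$

### S4. Proofs of attainment

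We use two published results. Let $\mathbf Z_0$ be a centered symmetric $m\times m$ matrix with jointly Gaussian entries. Put $\sigma^2=\|\mathbb E\mathbf Z_0^2\|$, and let $\nu^2$ be the norm of the covariance matrix of its entries. Corollary 2.2 of Bandeira, Boedihardjo and van Handel (2023), combined with the formula of Lehner (1999), gives

$$\|\mathbf Z_0\|\le\inf_{\mathbf R\succ0}\lambda_{\max}\big(\mathbf R^{-1}+\mathbb E\,\mathbf Z_0\mathbf R\mathbf Z_0\big)+C\big\{\sqrt{\nu\sigma}\,(\log m)^{3/4}+\nu r\big\} \tag{S.12}$$

with probability at least $1-e^{-r^2}$, where $C$ is universal.

**Lemma S4.** *Let $\mathbf Z\in\mathbb R^{p\times N}$ have independent centered Gaussian entries with variances $\varsigma_{km}\le C/n$. Let $q_k>0$ satisfy $\sum_k\varsigma_{km}q_k<1$ for every $m$, and put*

$$y_m=y\Big(\sum_k\varsigma_{km}q_k\Big),\qquad V=\max_k\Big\{\frac1{q_k}+\sum_m\varsigma_{km}y_m\Big\}.$$

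*Then $\|\mathbf Z\|\le\sqrt V+o_P(1)$, uniformly over such arrays.*

*Proof.* Apply (S.12) with $r=\log n$ to the symmetric dilation of $\mathbf Z$, for which $\sigma=O(1)$ and $\nu=O(n^{-1/2})$. Take $\mathbf R=\operatorname{diag}(\sqrt Vq_k)\oplus\operatorname{diag}(y_m/\sqrt V)$. The matrix in (S.12) is then diagonal, with all entries at most $\sqrt V$. ∎

*Proof of Theorem 2(ii).* Fix a scheme of value $V$, and take $\mathbf\Sigma=\operatorname{diag}(d_1\ge\dots\ge d_p)$. We first choose points $x_k\in[0,1)$ at which the expression in (2.2) is at most $V$, and such that

$$\max_k\{d_k-d(x_k)\}\le o(1),\qquad\sup_{\text{intervals }I}\Big|\frac1p\sum_{k:\,x_k\in I}a(x_k)-|I|_a\Big|\to0. \tag{S.13}$$

Weak convergence to $H$ provides integers $m=o(p)$ such that $d_k\le d(x)+o(1)$, uniformly over $x<(k-m)/p$. Draw the $x_k$ independently and uniformly from $((k'-1)/p,\,k'/p)$, where $k'=\max(k-m,1)$. The first condition then holds, using $\|\mathbf\Sigma\|\to d_+$ for $k\le m$. The second holds in probability, by the law of large numbers and monotonicity in the endpoints of $I$. So a deterministic choice exists.

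Let $(\varepsilon_{jl})$ be a Hadamard matrix. For each image, draw $\boldsymbol g\sim\mathcal N(\mathbf 0,\mathbf\Sigma)$ and an independent copy of the cuts. Let $\boldsymbol g^{(l)}$ keep the coordinates $k$ of $\boldsymbol g$ with $x_k\in I_l$ and set the others to zero. Define

$$\boldsymbol w_j=\sum_l\varepsilon_{jl}\,\boldsymbol g^{(l)}.$$

Each row is $\mathcal N(\mathbf 0,\mathbf\Sigma)$, and $h^{-1}\mathbf W^\top\mathbf W=\sum_l\boldsymbol g^{(l)\top}\boldsymbol g^{(l)}$. Given the bands $I_l^{(i)}$ of all the images, $\mathbf G=\mathbf Z\mathbf Z^\top$, where $\mathbf Z$ is as in Lemma S4 with

$$\varsigma_{k,(i,l)}=n^{-1}d_k\mathbf 1\{x_k\in I_l^{(i)}\}.$$

Take $q_k=a(x_k)/(cd_k)$. By (S.13), $\sum_k\varsigma_{k,(i,l)}q_k=|I_l^{(i)}|_a+o(1)$ uniformly. The $k$th term of the maximum in Lemma S4 is therefore

$$d_k\Big\{\frac c{a(x_k)}+\frac1n\sum_{i=1}^ny\big(|I^{(i)}(x_k)|_a\big)\Big\}+o(1).$$

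The summands are bounded and i.i.d. Hoeffding's inequality and a union bound show that the maximum is at most $V+o_P(1)$. Thus $\|\mathbf G\|\le V+o_P(1)$.

A diagonal choice of schemes with $V\downarrow\mathcal E_h$, together with part (i), gives $\|\mathbf G\|\to\mathcal E_h$. Deterministic cuts give jointly Gaussian images, and the same argument yields $\mathcal E_h^{\rm det}$. ∎

*Proof of Theorem 2(iii).* For $h=1$, part (ii) gives $\|\mathbf S_j\|\to\mathcal E_1$. Apply the triangle inequality in (1.1). For identical rows, $\mathbf G=\mathbf S_1$. ∎

*Proof of (2.3).* Take a scheme with deterministic cuts and value $\lambda$, and a nonempty band $I$. Put $b=y(|I|_a)$ and $\omega=\lambda/b$. Since $a$ is bounded, $\omega>\sup_Id$. On $I$ we have $a\ge cd/\{b(\omega-d)\}$ almost everywhere. Integrating gives $b\ge1+c\int_Id/(\omega-d)$, so $\lambda\ge e(I)$.

Conversely, given $\omega>\sup_Id$, put $b=1+c\int_Id/(\omega-d)$ and $a=cd/\{b(\omega-d)\}$ on $I$. Then $y(|I|_a)=b$ and $d(c/a+b)=\omega b$ on $I$. ∎

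*Converse in Theorem 1.* Put $\gamma=c/h$. Cover the spectrum of $\mathbf\Sigma$, for large $n$, by finitely many short disjoint intervals $J_l$ with $H$-null endpoints and right endpoints $\bar d_l<\lambda$. Since $\lambda>\mathcal E_*$, this can be done so that there are probabilities

$$\beta_l>\gamma H(J_l)\,\frac{\bar d_l}{(\sqrt\lambda-\sqrt{\bar d_l})^2},\qquad\sum_l\beta_l=1.$$

Take the rows i.i.d. With probability $\beta_l$, a row is $\beta_l^{-1/2}\boldsymbol g$ restricted to the coordinates with $d_k\in J_l$, where $\boldsymbol g\sim\mathcal N(\mathbf 0,\mathbf\Sigma)$. This law has covariance $\mathbf\Sigma$ and satisfies Assumption 1, and $\mathbf G$ is block diagonal.

A standard Gaussian $k\times m$ matrix has norm at most $\sqrt k+\sqrt m+O_P(1)$ (Davidson and Szarek, 2001). So block $l$ has norm at most

$$\bar d_l\big\{1+\sqrt{\gamma H(J_l)/\beta_l}\big\}^2+o_P(1)\le\lambda+o_P(1).\qquad∎$$

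### S5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take a scheme of value $\lambda$, and put $\ell=\lambda/d$ and $b(x)=\mathbb E\,y(|I(x)|_a)$. Then $a\ge c/(\ell-b)$ almost everywhere. Jensen's inequality for the convex function $s\mapsto s/(s-1)$ gives

$$h\ge\int_0^1a(x)\,\mathbb E\frac1{|I(x)|_a}\,\mathrm dx\ge\int_0^1\frac c{(\ell-b)(1-1/b)}\ge\int_0^1\frac c{(\sqrt\ell-1)^2}.$$

Since $\lambda>d_+$, this proves $\mathcal E_*\le\mathcal E_h$. The inequality $\mathcal E_h\le\mathcal E_h^{\rm det}$ holds by definition. Applying (S.11) to the optimal coupling of Theorem 2(ii) gives $\mathcal E_2=\mathcal E_2^{\rm det}$.

Now let $c=\gamma h$ and $\lambda>\mathcal E_*$. The function $\phi=(\sqrt{\lambda/d}-1)^{-2}$ is nonincreasing and bounded away from zero and infinity, and $\gamma\int\phi<1$. Cut $[0,1)$ from left to right, giving the band that starts at $x$ the length $1/\{c\phi(x)\}$ and truncating the last band. Each band satisfies

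$$e(I)\le d(x)\big(1+\sqrt{c|I|}\big)^2\le\lambda.$$

The number of complete bands is $c$ times an upper Riemann sum of $\phi$ with mesh $O(1/h)$. The total number of bands is thus at most $h\gamma\int\phi+O(1)$, which is less than $h$ for large $h$. Hence $\limsup_h\mathcal E_h^{\rm det}\le\lambda$. ∎

*Proof of Theorem 4(i).* Given $\omega>d_+$, choose $h$ bands on which $\int_Id/(\omega-d)$ takes the same value. By (2.3), $\mathcal E_h^{\rm det}\le\mathcal E_{\rm ind}$.

For the other inequality, take a scheme of value $\lambda$. Put $A=\int_0^1a<h$, $t_0=(A-h+1)_+$ and $b=y(t_0)$. Every band has load at least $t_0$, because the other $h-1$ loads are less than one. So $c/a\le\lambda/d-b$ almost everywhere.

With $\omega=\lambda/b>d_+$, this reads $cd/(\omega-d)\le ba$. By (3.1) and $A\le t_0+h-1$,

$$\mathcal E_{\rm ind}\le\omega(1+bA/h)=\lambda(1-t_0+A/h)\le\lambda(2-1/h).$$

This step resembles the scheduling bound of Graham (1966). Sharpness follows from Example 2 as $\epsilon\to0$. ∎

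*Proof of Theorem 4(ii).* If $H$ is a point mass, then $\mathcal E_*=\mathcal E_{\rm ind}$ and Theorem 1 applies.

Otherwise put $\lambda=\mathcal E_{\rm ind}$ and $\ell=\lambda/d$. By monotone convergence, the infimum in (3.1) is attained at some $\omega_0\ge d_+$, with a finite integral. Define

$$b_0=\lambda/\omega_0,\qquad t_0=1-1/b_0,\qquad a_0=c/(\ell-b_0).$$

Then $\int_0^1a_0=ht_0$. The function $a_0$ is nonincreasing, finite on $(0,1)$, and not almost everywhere constant. Let $\theta$ split its integral into equal halves. Comparing both sides below with $a_0(\theta)ht_0/2$ gives

$$\int_0^\theta a_0^2>\int_\theta^1a_0^2. \tag{S.14}$$

For small $\epsilon>0$, set

$$b_\pm=\frac{h-2}h\,b_0+\frac2h\,y(t_0\pm\epsilon),\qquad a_\pm=\frac c{\ell-b_\pm}.$$

Define $\theta_\epsilon$ by $(2/h)\int_0^{\theta_\epsilon}a_-=t_0-\epsilon$, so that $\theta_\epsilon\to\theta$. Let $a=a_-$ to the left of this cut and $a=a_+$ to the right. Then $a$ is bounded away from zero and infinity, and

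$$c\int_0^1(a-a_0)=(b_--b_0)\int_0^{\theta_\epsilon}a_-a_0+(b_+-b_0)\int_{\theta_\epsilon}^1a_+a_0.$$

We have $(b_\pm-b_0)/\epsilon\to\pm2b_0^2/h$. By Fatou's lemma and (S.14), the right side is negative for small $\epsilon$.

Fix such an $\epsilon$ and move the cut slightly to the left, still using $a_-$ and $a_+$ on its two sides. The resulting bands satisfy

$$\tfrac2h|I_1|_a<t_0-\epsilon,\qquad\tfrac2h|I_2|_a<t_0+\epsilon,\qquad\tfrac1h\int_0^1a<t_0.$$

Consequently, for some $\delta>0$ and all $x$,

$$d(x)\Big\{\frac c{a(x)}+\frac{h-2}h\,y\Big(\frac1h\int_0^1a\Big)+\frac2h\,y\Big(\frac2h|I(x)|_a\Big)\Big\}\le\lambda-\delta. \tag{S.15}$$

Choose points $x_k$ as in (S.13). Let the first two rows be $\boldsymbol g^{(1)}\pm\boldsymbol g^{(2)}$, and let the other $h-2$ rows be independent $\mathcal N(\mathbf 0,\mathbf\Sigma)$ vectors. In $\mathbf G=\mathbf Z\mathbf Z^\top$, each image contributes two columns with variances $2N^{-1}d_k\mathbf 1\{x_k\in I_l\}$, $l=1,2$, and $h-2$ columns with variances $d_k/N$. Lemma S4 with $q_k=a(x_k)/(cd_k)$, together with (S.15), gives $\|\mathbf G\|\le\lambda-\delta+o_P(1)$. ∎

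### S6. Calculations for Example 1 and proof of Proposition 1

*Example 1.* Let

$$t=\begin{cases}(0.5,\ 0.83,\ 0.83,\ 0.9)&\text{with probability }0.9,\\(0.49,\ 0.7,\ 0.9,\ 0.97)&\text{with probability }0.1.\end{cases}$$

Both vectors sum to $3.06$. The profile $\bar y=\mathbb Ey_t$ is less than $4$ on $[0,0.5)$ and less than $100$ everywhere. Define

$$m_1=\int_0^{0.5}(4-\bar y)=2-0.9-0.1\Big(\frac{49}{51}+\frac1{30}\Big)=1+\frac1{1700},$$

$$m_2=\int_{0.5}^{3.06}(100-\bar y)=256-0.9\Big(\frac{166}{17}+9\Big)-0.1\Big(2.3+9+\frac{97}3\Big)>234.7.$$

Let $c=m_1+m_2$ and $\xi(0)=0$, and let $c\xi'$ equal these two integrands on their respective intervals. Then (S.8) holds with $\lambda=100$, and the construction (S.10) gives $\mathcal E_4\le100$.

Now consider a scheme with deterministic cuts and value at most $\lambda$. Suppose that a band with $y(|I|_a)=b$ contains a positive part of the atom at $s$. Then $b<\lambda/s$, and that part has $cH$-mass at most $(\lambda/s-b)(1-1/b)$. At $\lambda=100$, a band therefore holds

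- at most $1$ of the atom at $25$;
- at most $81$ of the atom at $1$;
- at most $72$ of the atom at $1$ if it meets both atoms.

Since $m_1>1$, at least two bands meet the first atom. Since the bands are intervals, at most one meets both atoms. This would force $m_2\le72+2\cdot81=234$, which is false. The three capacities are continuous in $\lambda$, so the contradiction persists slightly above $100$. Hence $\mathcal E_4^{\rm det}>100$. ∎

*Proof of Proposition 1.* By the law of large numbers, the leading $M\times M$ block of $\mathbf G$ converges to $\operatorname{diag}(\sigma_m)$. By Theorem 2(iii), the complementary block has norm at most $\mathcal E_1+o_P(1)$. Cauchy interlacing gives both inequalities.

For sharpness, make the rows identical in the non-spiked coordinates. Independently, give each spiked coordinate the correlation matrix $(h\mathbf I-\mathbf 1\mathbf 1^\top)/(h-1)$ across the rows. Each spiked column of $\mathbf W_i$ then sums to zero, so the off-diagonal block of $\mathbf G$ vanishes exactly. The non-spiked block has bulk edge and limiting norm $\mathcal E_1$. Hence exactly $K_0$ eigenvalues separate above the bulk. ∎

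## References

Bai, Z. and W. Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica 18*, 425–442.

Bandeira, A. S., M. T. Boedihardjo, and R. van Handel (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae 234*, 419–487.

Bandeira, A. S., G. Cipolloni, D. Schröder, and R. van Handel (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Banna, M., I.-M. Dabo, and F. Merlevède (2026). Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793.

Bhatia, R. (2000). Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly 107*, 602–608.

Chafaï, D. and K. Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields 170*, 847–889.

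Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume I, pp. 317–366. North-Holland.

Deitmar, B. (2026). Spectral approximation for the separable covariance mixture model. arXiv:2604.18181.

Ding, X. and F. Yang (2021). Spiked separable covariance matrices and principal components. *The Annals of Statistics 49*, 1113–1138.

Graham, R. L. (1966). Bounds for certain multiprocessing anomalies. *Bell System Technical Journal 45*, 1563–1581.

Hammersley, J. M. and K. W. Morton (1956). A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society 52*, 449–475.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics 121*, 453–486.

Liu, S., L. Yang, and D. Jiang (2026). Phase transition of the image covariance matrix and inference for 2D-principal components. *Statistica Sinica*, to appear. doi:10.5705/ss.202026.0076.

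Nilli, A. (1991). On the second eigenvalue of a graph. *Discrete Mathematics 91*, 207–210.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability 14*, 623–632.

Silverstein, J. W. and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis 54*, 295–309.

Wang, B. and R. Wang (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis 102*, 1344–1360.
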